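\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Sizing the Gap Between GD and SGD\\ in an Evolutionary Game of Sample Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Gai and Zhang model shortcut learning as a two-strategy evolutionary game in which stochastic gradient descent (SGD) selects a core strategy and gradient descent (GD) selects a shortcut. We ask how large such a separation can be when the strategies are $K$ fixed gradient vectors and the payoff is the exact first-order decrease of a sample's loss. We take the mutation rate to zero and then the sample size to infinity. The gap is the ratio between the payoffs of the states that SGD and GD select. Two strategies never produce a gap, and three can. When all samples revise in parallel, the gap is at most $K$, and an explicit game reaches $(1/8-o(1))K$. If all cosines between strategies are at least $-\kappa$, the worst gap under parallel revision is $\Theta(\sqrt K+\kappa^2K)$. If the strategies span $p$ dimensions, the worst gap is $2^{\Theta(p)}$. The examples and the rank result also hold when one sample revises at a time, but for that rule our upper bound in $K$ is only quadratic.
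\end{abstract}

\section{Introduction}
Neural networks often fit their training data with cues that fail under distribution shift \citep{geirhos}. Recent theory locates these shortcuts among the top eigenfunctions of the tangent kernel \citep{lim}, or follows them along SGD in a specific data model \citep{labonte}. \citet{li} take another route. They treat samples as players, tangent features as strategies and loss decreases as payoffs. With one core and one shortcut strategy, and under conditions on the payoffs and the sample size, their Theorems~11 and~12 state that GD selects the shortcut and SGD selects the core.

Two questions remain. First, their payoff matrix measures each strategy against a subnetwork direction, which stands in for the batch gradient. This gives off-diagonal entries of opposite signs, whereas inner products of gradients are symmetric. Does the separation survive with the true batch gradient? Second, they argue that shortcuts are plentiful but analyze only one. How much can GD lose when there are many?

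The relevant selection principles are classical. For two strategies, play against the population average selects the risk-dominant equilibrium \citep{kmr,young}, while random matching selects the efficient one in large populations \citep{rvr}. \citet{miekisz} studies the latter model under parallel and sequential revision. For more strategies, efficient selection is known in pure coordination games \citep{kr95}. Cheapest transitions are well understood under the marginal bandwagon property \citep{kr98,hwang}, which our examples violate. \citet{chung} introduced the worst efficiency loss of a stochastically stable state, the \emph{price of stochastic anarchy}, and bounded it for load balancing; see also \citet{penna}. Our gap is this price for games whose payoffs form a Gram matrix. We know of no earlier bounds for this class.

We work with fixed gradient vectors, vanishing mutation and large samples. In this setting SGD always selects the core, and GD agrees with it if there are only two strategies (\textbf{Prop.~\ref{prop:base}}). With $K$ strategies and parallel revision, GD retains at least a fraction $1/K$ of the core payoff, and the guarantee improves when gradient conflict or rank is small (\textbf{Thm.~\ref{thm:upper}}). Our main results are two constructions. In the first, GD retains only about $8/K$ of the core payoff (\textbf{Thm.~\ref{thm:cube}}). The second matches the parallel upper bound up to a constant at every level of conflict, using only $O(\log K)$ dimensions (\textbf{Thm.~\ref{thm:low}}).

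\section{Setting and Methodology}

\subsection{The Formal Definition of the Gradient Game}
Under the squared loss, the negative gradient of a sample is its residual times its tangent feature, $g=(Y-f(X))\nabla_\theta f(X)$. Let $m$ be the mean of these vectors over a batch. To first order, a step on that batch lowers the sample's loss by the learning rate times $\ip{g}{m}$. We take this inner product as the payoff.

\begin{definition}[Gradient game]
A gradient game consists of $K\ge2$ distinct nonzero vectors $g_i$ in a Euclidean space, called strategies, with a unique longest vector $g_\star$. We call $\star$ the \emph{core} and the other strategies \emph{shortcuts}. The \emph{rank} $p$ is the dimension of their span. The \emph{conflict} $\kappa$ is the least number in $[0,1]$ such that $\ip{g_i}{g_j}\ge-\kappa\|g_i\|\|g_j\|$ for all $i,j$.
\end{definition}

Thus the core is payoff-dominant, as in Theorem~12 of \citet{li}. Measuring conflict by negative cosines follows \citet{yu}.

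\subsection{Model Assumption and the Selection Gap}
\begin{assumption}[Dynamics]\label{ass}
Each of $N$ samples plays a strategy, and the batch size $B$ divides $N$. An epoch has three steps.
\begin{enumerate}
\item \textbf{(Scoring)} The samples are split uniformly at random into batches of size $B$. The score of a strategy $i$ in use is the average of $\ip{g_i}{m}$ over the batches containing it, where $m$ is the batch mean. The \emph{leader} is a strategy in use with the highest score. Ties are broken uniformly at random.
\item \textbf{(Revision)} Under the \emph{parallel} rule, every sample adopts the leader. Under the \emph{sequential} rule, one uniformly chosen sample does.
\item \textbf{(Mutation)} Independently, with probability $\varepsilon$, each sample switches to a uniformly chosen other strategy.
\end{enumerate}
GD is the case $B=N$. SGD is the case in which $B$ is fixed and $N$ is large.
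\end{assumption}

\paragraph{Rationale for the assumption}
The averaging over batches and the mutation step are those of \citet{li}, extended to $K$ strategies. Both revision rules move samples toward the better strategy, and the sequential rule is the analogue of their unit-step equation. We depart from their model in three ways: payoffs use the true batch gradient, samples are counted equally instead of being reweighted by their residuals, and the strategies do not vary in time. As in their work, revision and mutation are postulated. Our theorems concern the game and make no claim about the training of a particular network.

\medskip
For $0<\varepsilon<1$, the strategy counts form a Markov chain with a unique stationary law. A state is \emph{stochastically stable} if its stationary probability has a positive limit as $\varepsilon\to0$. A strategy is \emph{stable} if the pure state in which all samples play it is stochastically stable. Under GD, only pure states can be stochastically stable (\textbf{Lem.~\ref{lem:tree}} and \textbf{Lem.~\ref{lem:res}}).

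\begin{definition}[Selection gap]
The selection gap of a gradient game under a given revision rule is
\[
\Gamma=\limsup_{N\to\infty}\ \max_{s\text{ stable under GD}}\ \frac{\|g_\star\|^2}{\|g_s\|^2}.
\]
\end{definition}

\section{Theoretical Results}

\subsection{Baseline --- When GD and SGD Agree}
We first adapt classical arguments to this setting. Part (a) follows \citet{rvr}, and part (b) follows \citet{kmr} and \citet{kr95}.

\begin{proposition}\label{prop:base}
The following hold for a gradient game under either rule.
\begin{enumerate}
\item[(a)] For fixed $B$ and all large multiples $N$ of $B$, the pure core state is the only stochastically stable state.
\item[(b)] If $K=2$, or if the strategies are pairwise orthogonal, then $\Gamma=1$.
\end{enumerate}
\end{proposition}

By (a), $\Gamma$ compares the loss decrease per step at the state chosen by SGD with that at the worst state chosen by GD. By (b), a gradient game with one shortcut cannot separate the two optimizers at large $N$. Section~\ref{sec:ex} shows that two shortcuts can.

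\subsection{Upper Bounds --- What GD Must Retain}
Equilibrium alone gives no guarantee, since two orthogonal strategies are both strict Nash equilibria whatever their lengths. Stochastic stability does give one.

\begin{theorem}\label{thm:upper}
Every gradient game with $K$ strategies, rank $p$ and conflict $\kappa$ satisfies
\begin{align*}
\Gamma&\le\min\{K,\ 1+\sqrt{2K}+2\kappa^2K\}&&\text{under the parallel rule},\\
\Gamma&\le\min\{(2K-1)^2,\ 9\cdot2^{12p}\}&&\text{under either rule}.
\end{align*}
\end{theorem}

To see why, let the core have length $1$ and a stable shortcut have length $r$. A fraction $r$ of core mutants suffices to overturn the shortcut. Stability therefore requires a path from the core to the shortcut in which no step is more expensive than this. Under parallel revision, each such step lowers the payoff by at most $r^2$.

\subsection{Lower Bounds --- A Ratchet of Shortcuts}
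For $j\neq i$, define the \emph{margin} of $i$ over $j$ and the \emph{pull} of a mutant $l$ by
\[
M(i,j)=\ip{g_i-g_j}{g_i},\qquad P(i,j,l)=\ip{g_j-g_i}{g_l}.
\]
We call $i$ \emph{strict} if $M(i,j)>0$ for all $j\ne i$. Given $\lambda>0$, the pair $(j,l)$ is a \emph{threat} to $i$ if $M(i,j)\le\lambda P(i,j,l)$. This means that the target $j$ catches up with $i$ once there are $\lambda$ mutants of type $l$ per incumbent.

Our games contain a chain of strict strategies. The only threat to each is the next strategy down the chain, helped by a \emph{catalyst} that does not itself win. Transitions through a third strategy go back to \citet{young}, and step-by-step evolution to \citet{ellison}. The difficulty is to build a chain that runs one way and loses almost all of the payoff, while the payoffs remain inner products.

\begin{theorem}\label{thm:cube}
Let $T\ge5$ be an integer and $n=4T(T+3)$. In $\mathbb R^n$, take the $K=2n+1$ strategies
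\[
g_k=e_1+\dots+e_k-\tfrac1T\one\quad(0\le k\le n),\qquad h_i=\tfrac12\one-Te_i\quad(1\le i\le n).
\]
The core is $g_n$. Under either rule and for all large $N$, the only strategy stable under GD is $g_0$. Hence $\Gamma=(T-1)^2=K/8-O(\sqrt K)$.
\end{theorem}

This game spends one dimension and one catalyst on each step. The next one reuses a constant number of catalysts and winds the chain along a fractal curve.

\begin{theorem}\label{thm:low}
There are absolute constants $c_0,C_0>0$ with the following property. For all $K\ge2$ and $\kappa\in[0,1]$, some gradient game has at most $K$ strategies, rank at most $C_0\log K$, conflict at most $\kappa$, and
\[
\Gamma\ge c_0\bigl(\sqrt K+\kappa^2K\bigr)
\]
under either rule. In this game, exactly one strategy is stable under GD for all large $N$.
\end{theorem}

Combining this with \textbf{Thm.~\ref{thm:upper}} gives the following. For the second claim, take $K=\lfloor e^{p/C_0}\rfloor$ and $\kappa=1$.

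\begin{corollary}
Under the parallel rule, the supremum of $\Gamma$ over games with at most $K$ strategies and conflict at most $\kappa$ is $\Theta(\sqrt K+\kappa^2K)$, uniformly in $\kappa$. Under either rule, its supremum over games of rank at most $p$ is $2^{\Theta(p)}$ as $p\to\infty$.
\end{corollary}

\section{Verification on a Three-Strategy Game}\label{sec:ex}
The mechanism can be checked by hand in the plane. Take $g_\star=(3,7)$, $g_s=(7,0)$ and $g_h=(3,-6)$. In this order, the payoff matrix is
\[
\begin{pmatrix}58&21&-33\\21&49&21\\-33&21&45\end{pmatrix}.
\]
The table lists every margin and every positive pull, with the mutant in parentheses.
\begin{center}
\begin{tabular}{cccl}
\toprule
Incumbent&Target&Margin&Positive pulls\\\midrule
$\star$&$s$&37&$54\ (h)$, $28\ (s)$\\
$\star$&$h$&91&$78\ (h)$\\
$h$&$s$&24&$54\ (\star)$, $28\ (s)$\\
$h$&$\star$&78&$91\ (\star)$\\
$s$&$\star$&28&$37\ (\star)$\\
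$s$&$h$&28&$24\ (h)$\\\bottomrule
\end{tabular}
\end{center}
At $\lambda=0.7$, the only threat to $\star$ is $(s,h)$, the only threat to $h$ is $(s,\star)$, and $s$ has none. By \textbf{Lem.~\ref{lem:ratchet}}, GD selects $s$ under either rule for all large $N$, so $\Gamma=58/49$.

Subtracting a constant just below $49$ from every entry leaves the dynamics unchanged and makes the payoff ratio arbitrarily large. So \textbf{Thm.~\ref{thm:upper}} fails for general symmetric payoff matrices.

\section{Discussion}
The separation found by \citet{li} does occur with exact first-order payoffs. It then needs at least two shortcuts, and under parallel revision its largest size is linear in their number.

\subsection{Insights for Mitigating Shortcut Bias}
Within the model, a shortcut that is never selected can still decide the outcome. Deleting $h$ in Section~\ref{sec:ex} makes GD select the core. Removing gradient conflict helps only in part. Under parallel revision it lowers the worst gap from order $K$ to order $\sqrt K$, and reducing $\kappa$ below $K^{-1/4}$ changes only constants. Pairwise orthogonality removes the gap entirely. Low rank offers little protection, since logarithmic rank already permits a linear gap.

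\subsection{Future Directions}
We have not determined the best asymptotic constant in the linear bound, which lies between $1/8$ and $1$. For sequential revision, we show only that the worst gap lies between orders $K$ and $K^2$. Strategies that change during training, fixed mutation rates and the time needed to reach a stable state are outside our analysis.

\appendix
\section{Proofs of Theorems in the Main Text}
The lemmas cited here are in Appendix~\ref{app:lem}. In the game, the \emph{resistance} from one set of states to another is the least total number of mutations on a possible path between them. We write $R_N(i,j)$ for the resistance between two pure states under GD.

\begin{proof}[\textbf{Proof of Prop.~\ref{prop:base}}]
Scale so that $\|g_\star\|=1$.

(a) Let $\rho<1$ be the second largest length, and put $J=\lceil2/(1-\rho)\rceil$. A shortcut always scores at most $\rho$.

Suppose at least $JB$ samples play the core. With positive probability they fill $j\ge J$ batches and meet at most one more. The core then scores at least $(j-1)/(j+1)>\rho$. Repeating this event, the core takes over without mutation. So the pure core state is reachable from every state with resistance at most $JB$.

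Suppose instead that the shortcuts have total share $y<(1-\rho)/2$. Their share within the batches containing the core is at most $y$, because the other batches hold only shortcuts. So the core scores at least $1-2y>\rho$ for every partition, and revision can only reduce $y$. Reaching any other recurrent class from the pure core state therefore has resistance at least $(1-\rho)N/2$.

Let $(1-\rho)N/2>JB$. In a tree rooted at another class, delete the edge leaving the core and join the old root to the core. The cost strictly falls, and \textbf{Lem.~\ref{lem:tree}} gives the claim.

(b) The core is the unique leader whenever its share exceeds $1/2$. For $K=2$, its advantage at share $1/2$ is $(1-\rho^2)/2$ and grows with its share. For orthogonal strategies, each score is the strategy's share times its squared length. Hence $R_N(\star,j)\ge N/2$ for all $j\neq\star$ by \textbf{Lem.~\ref{lem:res}}(c). If $\Gamma>1$, this contradicts the bound on the first edge in \textbf{Lem.~\ref{lem:descent}}.
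\end{proof}

\begin{proof}[\textbf{Proof of Thm.~\ref{thm:upper}}]
Scale so that $\|g_\star\|=1$, and assume $\Gamma>1$. Then $\Gamma=r^{-2}$, where $r=\|g_s\|$ for some $s$ that is stable for infinitely many $N$. Take the path from $\star$ to $s$ given by \textbf{Lem.~\ref{lem:descent}}. It has at most $K-1$ edges.

\emph{Parallel rule.} Summing \textbf{Lem.~\ref{lem:res}}(e) along the path gives
\[
1-r^2\le(K-1)\min\{r,\ r^2+\kappa r\}^2 .
\]
The first entry of the minimum yields $\Gamma\le K$. The second yields $1\le r^2+2Kr^4+2K\kappa^2r^2$, that is, $\Gamma^2\le(1+2\kappa^2K)\Gamma+2K$. Hence $\Gamma\le1+2\kappa^2K+\sqrt{2K}$.

\emph{Either rule.} By \textbf{Lem.~\ref{lem:res}}(d), each edge lowers the length by at most $2r$. Thus $1-r\le2r(K-1)$, and $\Gamma\le(2K-1)^2$.

\emph{Rank.} For $t\in(r,1]$, the last vertex of the path with length at least $t$ has length below $t+2r$. Start from $s$, with length $\rho_0=r$. While $2\rho_j\le1$, choose a vertex with length $\rho_{j+1}\in[2\rho_j,2\rho_j+2r)$. By induction, $\rho_j+2r\le3r2^j$. At the last index $J$ we therefore have $1<2\rho_J<3r2^{J+1}$.

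Let $G$ be the matrix of cosines between these $J+1$ strategies. They are strict, so $G_{ij}<\rho_i/\rho_j\le2^{i-j}$ for $i<j$. Write $G=I+E_+-E_-$, where $E_\pm$ are the entrywise positive and negative parts of $G-I$. The row sums of $E_+$ are at most $2$, so $\|E_+\|\le2$. Since $G\succeq0$, we have $E_-\preceq3I$. The entries of $E_-$ are nonnegative, so its norm equals its largest eigenvalue and is at most $3$. Hence $\|G\|\le6$ and
\[
J+1=\operatorname{tr}G\le6\operatorname{rank}G\le6p.
\]
It follows that $1/r<3\cdot2^{6p}$.
\end{proof}

\begin{proof}[\textbf{Proof of Thm.~\ref{thm:cube}}]
Put $x=1/T$, so that $x^2n>4$. Direct calculation gives
\begin{gather*}
\ip{g_k}{g_l}=\min(k,l)-x(k+l)+x^2n\ge-xn,\qquad \|h_i\|^2=n/2-4T,\\
\ip{h_i}{g_k}=(k-xn)/2+1-T\,\one\{i\le k\}.
\end{gather*}
In particular, $\ip{h_i}{g_n}=n/2-3T-5\ge\|h_i\|^2$. So each $h_i$ is not strict and is shorter than $g_n$. Since $\|g_k\|$ increases with $k$, the core is $g_n$. We now list the threats to $g_k$ at $\lambda=x$.

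\emph{Target $g_j$ with $j>k$.} The margin is $x(j-k)$. The pull is a sum of $j-k$ coordinates of the mutant, each less than $1$. There is no threat.

\emph{Target $g_j$ with $j<k$.} The margin is $(1-x)(k-j)$. A mutant $g_l$ has pull at most $x(k-j)$ and gives no threat. For a mutant $h_i$,
\[
M-\lambda P=(1-x/2)(k-j)-\one\{j<i\le k\}.
\]
This is negative if $j=k-1$ and $i=k$, and positive otherwise.

\emph{Target $h_i$.} The margin is at least $k(1/2-2x)+xn/2+x^2n-1\ge xn/2+x^2n-1$. A mutant $g_l$ has pull at most $(n-xn)/2+1+xn$. A mutant $h_l$ has pull at most $(n/2-4T)+(xn/2+T)$. Both are at most $(n+xn)/2+1$, so $M-\lambda P\ge x^2n/2-1-x>0$.

All these margins are positive, so the strict strategies are exactly the $g_k$. \textbf{Lem.~\ref{lem:ratchet}} applies with root $g_0$ and with $g_{k-1}$ as the parent of $g_k$. Finally, $\|g_n\|^2/\|g_0\|^2=(1-x)^2/x^2=(T-1)^2$.
\end{proof}

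\begin{proof}[\textbf{Proof of Thm.~\ref{thm:low}}]
For bounded $K$, two orthogonal vectors of different lengths suffice after adjusting $c_0$ and $C_0$. So assume that $K$ is large.

\paragraph{Step 1: construction.}
Take $U,a,b$ from \textbf{Lem.~\ref{lem:curve}}, and fix absolute constants in the following order. Put
\[
L=8/a,\qquad H=4Lb\ge32,\qquad A=\sqrt{3H}.
\]
Choose $0<\eta\le a/4$ so that $\zeta:=L\eta$ satisfies $16A^2H\zeta<1$. Choose integers $Q>A^2+1$ and $k_0>A^2/\eta$. Now set
\[
n=K-Q,\qquad T=\sqrt n/4,\qquad\lambda=A/T,\qquad x=2H\lambda.
\]
Note that $x^2n$ is constant. We may assume $x\le1/8$.

Cut $[0,n]$ into blocks at the points $k_0(1+\eta)^m<n$, for integers $m\ge0$. For each integer $k_0\le k\le n$, let $v_k\in L^2[0,n]$ be the indicator of $[0,k]$ averaged over each block. Put $w_k=\sqrt{\zeta k}\,U(\eta^{-1}\ln k)$. Let $f_\sigma$ be the standard basis of $\mathbb R^Q$, with indices read modulo $Q$. In the orthogonal sum of the three spaces, the strategies are
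\[
g_k=(v_k-x\one,\ w_k,\ Af_k),\qquad h_\sigma=\bigl(\tfrac12\one,\ 0,\ T(f_\sigma-f_{\sigma+1})\bigr).
\]
There are at most $K$ of them. There are $O(\log n)$ blocks, and the $w_k$ span $O(\log n)$ dimensions, so the rank is $O(\log K)$.

In what follows, $j\ne k$ are chain indices, $D=\min(|j-k|,\eta k)\ge1$, and $\iota=\one\{j\not\equiv k \bmod Q\}$.

\paragraph{Step 2: the first component.}
The functions $v_k$ take values in $[0,1]$, increase with $k$, and have integral $k$. Outside one block of length at most $\eta k$, the function $v_k$ equals $0$ or $1$. Therefore $\ip{v_j-v_k}{v_k}\le D$ for $j>k$, and $\ip{v_k-v_j}{\one-v_k}\le D$ for $j<k$. In both cases, and for every $l$,
\begin{equation}\label{eq:v}
\ip{v_k-v_j}{v_k-x\one}\ge x|j-k|-D,\qquad|\ip{v_j-v_k}{v_l-x\one}|\le|j-k|.
\end{equation}

\paragraph{Step 3: the second component.}
Put $\Delta=\eta^{-1}|\ln(j/k)|$, and let $\omega$ be the cosine between $w_j$ and $w_k$. We claim that
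\[
1-\sqrt{j/k}\,\omega\ge\tfrac a2\min(1,\Delta).
\]
If $j<k$ or $\Delta\ge2$, this is immediate from \textbf{Lem.~\ref{lem:curve}}. Otherwise $\sqrt{j/k}=e^{\eta\Delta/2}\le1+2\eta\min(1,\Delta)$, and the claim follows from the same lemma and $\eta\le a/4$.

Next, $\eta k\min(1,\Delta)\ge D/2$. Indeed, $k\ln(k/j)\ge k-j$ for $j<k$, and $\ln(1+t)\ge\min(t,1)/2$ for $t>0$. Since $La=8$, we obtain
\begin{equation}\label{eq:wm}
\ip{w_k-w_j}{w_k}=\zeta k\bigl(1-\sqrt{j/k}\,\omega\bigr)\ge2D.
\end{equation}
The inequality $\sqrt{jk}\,|\ln(j/k)|\le|j-k|$ gives
\begin{equation}\label{eq:wd}
\|w_j-w_k\|^2=\zeta(\sqrt j-\sqrt k)^2+2\zeta\sqrt{jk}\,(1-\omega)\le(\zeta+2Lb)|j-k|\le H|j-k|.
\end{equation}
Finally, for every $l$,
\begin{equation}\label{eq:wp}
\ip{w_j-w_k}{w_l}\le\sqrt{H\zeta nD}+H|j-k|.
\end{equation}
If $|j-k|\le\eta k$, this follows from \eqref{eq:wd} and Cauchy--Schwarz. Otherwise $j\le2|j-k|/\eta$. We have $\ip{w_k}{w_l}\ge0$, and $\ip{w_j}{w_l}=0$ unless $l\le e^{2\eta}j$. So the left side is at most $e^\eta\zeta j\le4L|j-k|\le H|j-k|$.

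\paragraph{Step 4: lengths.}
We have
\[
\|g_k\|^2=\|v_k\|^2+(\zeta-2x)k+x^2n+A^2,\qquad(1-\eta)k\le\|v_k\|^2\le k,\qquad\|v_n\|^2=n.
\]
So $g_n$ is the unique longest vector of the chain, $n/2\le\|g_n\|^2\le2n$, and $\|g_{k_0}\|^2=O(1)$. Moreover,
\begin{equation}\label{eq:h}
\|h_\sigma\|^2=3n/8,\qquad\bigl|\ip{h_\sigma}{g_k}-(k-xn)/2\bigr|\le AT=\lambda n/16.
\end{equation}
Thus $g_n$ is the core. No $h_\sigma$ is strict, because $\ip{h_\sigma}{g_n}=n/2-O(\sqrt n)>\|h_\sigma\|^2$.

\paragraph{Step 5: threats to $g_k$.}
By \eqref{eq:v} and \eqref{eq:wm}, the margin over $g_j$ satisfies
\begin{equation}\label{eq:M}
M(k,j)\ge x|j-k|+D+A^2\iota.
\end{equation}

\emph{Target $g_j$, mutant $g_l$.} By \eqref{eq:v} and \eqref{eq:wp},
\[
\lambda P\le\lambda(1+H)|j-k|+4A\sqrt{H\zeta D}+\lambda A^2\iota<x|j-k|+D+A^2\iota.
\]
There is no threat.

\emph{Target $g_j$, mutant $h_\sigma$.} Here $\lambda P=\lambda(j-k)/2+A^2\theta$, where $\theta=\ip{f_j-f_k}{f_\sigma-f_{\sigma+1}}$. We have $\theta\le\iota$ unless $j\equiv\sigma\equiv k-1$, in which case $\theta=2$. By \eqref{eq:M}, a threat requires this congruence and also $D\le A^2$. If $j\equiv k-1$ but $j\ne k-1$, then $D\ge\min(Q-1,\eta k_0)>A^2$. So the only candidate is $(g_{k-1},h_{k-1})$, which exists when $k>k_0$. It is a threat with strict inequality, since \eqref{eq:v} and \eqref{eq:wd} give
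\[
M(k,k-1)\le1+(H+\zeta)/2+A^2<2A^2-\lambda/2=\lambda P.
\]

\emph{Target $h_\sigma$.} By Step 4, the margin is at least
\[
(1/2-\eta-2x)k+xn/2-\lambda n/16\ge(H-1/16)\lambda n.
\]
Every pull is at most $2\|g_n\|^2\le4n$, so there is no threat.

All margins of $g_k$ are positive. By \textbf{Lem.~\ref{lem:ratchet}}, $g_{k_0}$ is the only strategy stable under GD for all large $N$.

\paragraph{Step 6: reducing the conflict.}
There is an absolute constant $C_1\ge1$ such that $\ip{g}{g'}\ge-C_1\max(\|g\|,\|g'\|)$ for all strategies $g,g'$. For $k\le l$, this follows from $\ip{g_k}{g_l}\ge-2xl\ge-2x\sqrt n\sqrt l$ and $\|g_l\|\ge\sqrt{\zeta l}$. For a catalyst and a chain vector, \eqref{eq:h} gives $\ip{h_\sigma}{g_k}\ge-O(\sqrt n)$. Two catalysts have inner product at least $n/4-2T^2>0$.

Append to every strategy one more coordinate, with common value $\rho>0$ given by
\[
\rho^2=\min\{C_1^2/\kappa^2,\ C_1\sqrt{2n}\}\ge1.
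\]
The first entry is read as $\infty$ when $\kappa=0$. All scores and squared lengths increase by $\rho^2$, so the Markov chain and the core are unchanged. If $\rho=C_1/\kappa$, every new inner product is at least $-\kappa\rho\max(\|g\|,\|g'\|)$, so the conflict is at most $\kappa$. Otherwise every new inner product is nonnegative. The new game has
\[
\Gamma\ge\frac{n/2}{O(1)+\rho^2}\ge c_0(\sqrt K+\kappa^2K).\qedhere
\]
\end{proof}

\section{Lemmas Used in Proofs}\label{app:lem}
Let $\Pi^\varepsilon$ be irreducible aperiodic transition matrices on a finite set, converging to $\Pi^0$ as $\varepsilon\to0$. Suppose each nonzero entry is asymptotic to a positive constant times $\varepsilon^r$, where $r\ge0$ is called the resistance of that transition. Resistances add along paths. The game satisfies these hypotheses, and its resistances count mutations. A tree rooted at a vertex is a spanning tree with all edges directed toward that vertex.

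\begin{lemma}[\citealp{fw}; \citealp{young}, Appendix]\label{lem:tree}
The stationary laws converge as $\varepsilon\to0$. For a state $z$, the following are equivalent.
\begin{enumerate}
\item[(i)] $z$ is stochastically stable.
\item[(ii)] $z$ is the root of a tree of least total resistance on the set of all states.
\item[(iii)] $z$ lies in a recurrent class of $\Pi^0$ that is the root of a cheapest tree on the set of recurrent classes. Here an edge costs the least resistance of a path between its ends.
\end{enumerate}
\end{lemma}

\begin{lemma}[Resistances]\label{lem:res}
Consider GD under either rule, with $\|g_\star\|=1$, and let $i\ne j$.
\begin{enumerate}
\item[(a)] Without mutation, the recurrent classes are the pure states.
\item[(b)] If only $i$ and $j$ are in use and $j$ scores higher, then $j$ takes over without mutation. Also, $R_N(i,j)\le1+N\max\{0,M(i,j)\}/\|g_i-g_j\|^2$. In particular, a strategy that is not strict reaches some longer strategy with resistance $1$.
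\item[(c)] If $i$ is the unique leader whenever the other strategies have total share below $t\le1$, then $R_N(i,j)\ge tN$. Every strict $i$ admits such a $t>0$ independent of $N$.
\item[(d)] $\|g_i\|-\|g_j\|\le2R_N(i,j)/N$.
\item[(e)] Under the parallel rule, if $y=R_N(i,j)/N<1$, then $\|g_i\|^2-\|g_j\|^2\le y^2/(1-y)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m$ and $m'$ be the population means before and after revision. Samples move to a strategy with the highest score, so $\ip{m'-m}{m}\ge0$. Hence $\|m'\|^2\ge\|m\|^2+\|m'-m\|^2$. In a state that is not pure, $m'\ne m$ with positive probability, so that state is transient. This proves (a). One mutation moves the mean by at most $2/N$, which proves (d).

We will use the identity
\begin{equation}\label{eq:id}
\|g_i\|^2-\|g_j\|^2=2M(i,j)-\|g_i-g_j\|^2.
\end{equation}
For (b), let $j$ have share $t$. Its advantage over $i$ is $t\|g_i-g_j\|^2-M(i,j)$, which increases with $t$. This gives the first two claims, and \eqref{eq:id} gives the third.

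For (c), on a path from $i$ with fewer than $tN$ mutations, revision never increases the number of samples not playing $i$. So that number stays below $tN$. The second claim follows by continuity.

For (e), the population is pure after each revision. Suppose that a fraction $t<1$ of mutants, with mean $h$, changes the leader from $k$ to $l$. Then $\ip{g_l-g_k}{(1-t)g_k+th}\ge0$. With $\delta=\|g_k-g_l\|$ and $\mu=t/(1-t)$, this gives $M(k,l)\le\mu\delta$. By \eqref{eq:id},
\[
\|g_k\|^2-\|g_l\|^2\le2\mu\delta-\delta^2\le\mu^2.
\]
Along a cheapest path the fractions $t$ sum to at most $y$, so the terms $\mu^2$ sum to at most $y^2/(1-y)^2$.
\end{proof}

\begin{lemma}[Descent path]\label{lem:descent}
Let $\|g_\star\|=1$. Suppose that $s\ne\star$ is stable under GD for infinitely many $N$, and put $r=\|g_s\|$. Along a subsequence of these $N$, all limits $y(i,j)=\lim R_N(i,j)/N$ exist. Moreover, there is a path of distinct strict strategies from $\star$ to $s$ whose edges satisfy
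\[
y(i,j)<\frac12,\qquad\frac{y(i,j)}{1-y(i,j)}\le\min\{r,\ r^2+\kappa r\}.
\]
\end{lemma}

\begin{proof}
The subsequence exists because $0\le R_N\le N$. The limit $y$ satisfies the triangle inequality. By \textbf{Lem.~\ref{lem:tree}}(iii), $s$ is the root of a cheapest tree on all strategies for the costs $R_N$, and hence also for the costs $y$.

Consider an auxiliary chain on the strategies that moves from $i$ to $j\ne i$ with probability $\varepsilon^{y(i,j)}/K$. By \textbf{Lem.~\ref{lem:tree}}(ii), $s$ is stochastically stable for this chain. By \textbf{Lem.~\ref{lem:res}}(b,c), the recurrent classes of its limit are exactly the single strict strategies. So \textbf{Lem.~\ref{lem:tree}}(iii) shows that $s$ is strict and is the root of a cheapest tree on the strict strategies, with costs $y$.

The core is strict. Take the path from $\star$ to $s$ in this tree. Deleting one of its edges $i\to j$ and adding $s\to\star$ gives a tree rooted at $i$. Minimality and \textbf{Lem.~\ref{lem:res}}(b) imply
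\[
y(i,j)\le y(s,\star)\le x:=\frac{M(s,\star)}{M(s,\star)+M(\star,s)}.
\]
Put $q=\ip{g_s}{g_\star}\ge-\kappa r$. Then
\[
\frac{x}{1-x}=\frac{r^2-q}{1-q}\le\frac{r^2+\kappa r}{1+\kappa r}\le\min\{r,\ r^2+\kappa r\}<1.\qedhere
\]
\end{proof}

\begin{lemma}[Ratchet]\label{lem:ratchet}
Fix $\lambda>0$. Suppose the strict strategies are arranged in a tree with root $s$, and write $i'$ for the parent of $i$. Assume that $s$ has no threat. Assume also that every other strict $i$ has exactly one threat, of the form $(i',l_i)$, that this threat holds with strict inequality, and that $l_i$ is neither $i'$ nor the parent of $i'$. Then, under either rule and for all large $N$, $s$ is the only strategy stable under GD.
\end{lemma}

\begin{proof}
For strict $i\ne s$, put $\lambda_i=M(i,i')/P(i,i',l_i)\in(0,\lambda)$. Put $\lambda_s=\lambda$, and let $y_i=\lambda_i/(1+\lambda_i)$ for every strict $i$.

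If $0\le\mu<\lambda_i$, then $M(i,j)>\mu P(i,j,l)$ for all $j\ne i$ and all $l$. Averaging over the mutants shows that $i$ is the unique leader whenever their share is below $y_i$. Hence $R_N(i,j)\ge y_iN$ for all $j\ne i$.

Now fix a strict $i\ne s$ and $y\in(y_i,y_s)$. Write $l=l_i$. We have $l\ne i$, since $P(i,i',i)<0$. Consider the population means
\[
m_0=(1-y)g_i+yg_l,\qquad m_1=(1-y)g_{i'}+yg_l.
\]
At $m_0$, the parent $i'$ beats $i$ because $y>y_i$, and $i$ beats $l$ because $(l,l)$ is not a threat to $i$. At $m_1$, the parent beats both $i$ and $l$, because neither is the target of a threat to $i'$. By linearity and continuity, $i'$ beats both on a neighborhood of the segment $[m_0,m_1]$.

Starting from the pure state $i$, mutate $\lfloor yN\rfloor$ samples to $l$ and one sample to $i'$. For large $N$ the leader is $i'$, which completes the transition under the parallel rule. Under the sequential rule, let the samples playing $i$ revise first. The mean stays within $O(1/N)$ of the segment, so $i'$ remains the leader. \textbf{Lem.~\ref{lem:res}}(b) then removes $l$. Letting $y$ decrease to $y_i$, we obtain $R_N(i,i')/N\to y_i$.

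Join every strict $i\ne s$ to its parent, and join every strategy that is not strict to a longer one at resistance $1$. This is a tree rooted at $s$, with cost $N\sum_{i\ne s}y_i+o(N)$, where the sum is over strict $i$. A tree rooted at $t\ne s$ costs at least $N\sum_{i\ne t}y_i$. Since $y_s$ is positive and exceeds every other $y_i$, the tree rooted at $s$ is strictly cheaper for large $N$. Apply \textbf{Lem.~\ref{lem:tree}}.
\end{proof}

The last lemma uses the theorem of \citet{assouad}: if $(X,d)$ is a doubling metric space and $0<\alpha<1$, then $(X,d^\alpha)$ has a bi-Lipschitz embedding into a finite-dimensional Euclidean space.

\begin{lemma}[A rough curve]\label{lem:curve}
There are constants $0<a\le1\le b$ and a map $U$ from $[0,\infty)$ to the unit sphere of $\ell^2$ with the following properties.
\begin{enumerate}
\item[(i)] $\ip{U(s)}{U(t)}\ge0$, with equality if $|s-t|\ge2$.
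\item[(ii)] $a\min(1,|s-t|)\le1-\ip{U(s)}{U(t)}\le b|s-t|$.
\item[(iii)] $U([0,S])$ spans $O(S+1)$ dimensions.
\end{enumerate}
\end{lemma}

\begin{proof}
Assouad's theorem gives $\varphi:[-1,1]\to\mathbb R^d$ such that $\|\varphi(s)-\varphi(t)\|^2$ is within constant factors of $|s-t|$. Scale and translate so that $\varphi$ has nonnegative coordinates and norm at most $1/2$. The unit vectors $\psi=(\varphi,\sqrt{1-\|\varphi\|^2})$ have nonnegative coordinates and satisfy
\[
a|s-t|\le1-\ip{\psi(s)}{\psi(t)}\le b'|s-t|
\]
for some $0<a\le1/2$ and $b'>0$.

Let $\chi(t)=\cos(\pi t/2)$ on $[-1,1]$ and $\chi=0$ elsewhere. Define
\[
U(s)=\bigl(\chi(s-m)\,\psi(s-m)\bigr)_{m=0,1,2,\dots},
\]
where a block is zero whenever $\chi$ vanishes. The vector $(\chi(s-m))_m$ has unit length and moves at speed $\pi/2$. So $\|U(s)\|=1$, and (i) and (iii) are immediate.

The overlap $\sigma=\sum_m\chi(s-m)\chi(t-m)$ lies in $[0,1]$ and satisfies $1-\sigma\le2|s-t|^2$. Also,
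\[
\sigma(1-b'|s-t|)\le\ip{U(s)}{U(t)}\le\sigma(1-a|s-t|).
\]
The right inequality gives the lower bound in (ii) for $|s-t|\le2$. The left inequality gives the upper bound, with $b=b'+2$, for $|s-t|\le1$. The remaining cases follow from (i).
\end{proof}

\end{document}
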